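# Feasibility and Optimality of Private Private Signals Are Undecidable with Three States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two signals about an unknown state are *private private* if they are independent of each other. For a binary state, He, Sandomirskiy and Tamuz give simple tests for which beliefs such signals can induce and which signals are maximally informative. They ask for a characterization with more states. We show that with three states neither question has an exact algorithmic test. Feasibility is undecidable for piecewise linear beliefs with rational data, and some feasible beliefs of this kind are induced by no computable rule. For structures given by finitely many rational polygons, Blackwell-Pareto optimality is $\Pi^0_2$-complete. We draw consequences for privacy-preserving recommendations and reduced-form auctions.

## 1 Introduction

Signals that must reveal nothing about each other can reveal only a limited amount about a common state. He, Sandomirskiy and Tamuz (2021), henceforth HST, call such signals private private and ask where the limit lies. The same question arises in mechanism design, where it asks which interim allocation rules can be implemented. In tomography, it asks which pictures are determined by their projections.

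For an example, consider a credit bureau whose report must be independent of a borrower's protected attribute. Suppose the borrower either repays or defaults. HST show that a report is then optimal exactly when its distribution of beliefs is the *conjugate* of the distribution induced by the attribute: one distribution function is a reflection of the other. The attainable reports are the garblings of this one. Now suppose the borrower can also pay late. What replaces the reflection?

HST leave the case of two signals and a non-binary state open. We show that no criterion that can be checked by an algorithm replaces it, even when the data consist of finitely many line segments.

**Main Results.** There are two signals and three states, and all inputs have finitely many rational parameters.

Theorem 1 determines the shapes that the feasibility constraint can take. Let piecewise linear beliefs depend affinely on a parameter in a cube. The possible sets of feasible parameters are exactly the convex sets cut out by a computably enumerable list of rational linear inequalities. In particular, feasibility is undecidable. Theorem 2 shows that there is also no general construction: some feasible piecewise linear beliefs are induced by no computable rule.

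Theorem 3 concerns optimality. Cut the unit square into polygons and color them with three colors. The signals are the coordinates of a uniform point, and the state is its color. Deciding whether this structure is Blackwell-Pareto optimal is $\Pi^0_2$-complete, and so strictly harder than the halting problem. For instance, one can compute a colored square that is optimal if and only if there are infinitely many twin primes.

Three states is the threshold for two signals, since the tests of HST decide both questions for two states. Our results concern exact feasibility and optimality, and do not obstruct approximation. They do not cover a binary state with three or more signals.

**Applications.** For a fixed protected attribute, we give a family of increasingly informative recommendations in which the last one compatible with privacy occurs at an uncomputable parameter. We also show that Border's theorem has no decidable extension to two bidders and two identical units, when the reduced form records the distribution of the number of units each bidder receives.

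**More Related Literature.** The two-color theory goes back to Lorentz (1949). Fishburn et al. (1990) and Kellerer (1993) study sets determined by their projections in higher dimensions.

Border (1991) characterizes the reduced forms of single-unit auctions, and Che, Kim and Mierendorff (2013) treat expected quantities in multi-unit auctions. Lang (2022) gives a Border-type theorem for two agents and many alternatives when one agent has only two types. The closest negative result is due to Gopalan, Nisan and Roughgarden (2018). They rule out a computationally useful Border theorem for public projects unless the polynomial hierarchy collapses. Their number of agents grows. Our obstruction is unconditional and needs only two agents, but it uses a continuum of types.

Two results on finite grids are close to our construction. De Loera and Onn (2006) represent every rational polytope by three-layer tables with prescribed line sums. In our terms, they let the joint distribution of the signals be arbitrary. Dürr, Guiñez and Matamala (2009), building on Chrobak and Dürr (2001), show that reconstructing a three-colored grid from its projections is NP-hard. We use their idea of freezing most of a picture by a tight inequality and passing majorization constraints through the remaining triangular blocks. Their hardness comes from integrality. Our problem is convex, and its hardness comes from making a finite picture enforce infinitely many linear constraints exactly.

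## 2 Model

The state $\omega$ lies in $\Omega=\{0,1,2\}$, with indices read modulo 3. A structure $(\omega,s_1,s_2)$ is *private private* if $s_1$ and $s_2$ are independent. It is *Blackwell-Pareto optimal* if no private private structure makes both signals weakly more informative in the Blackwell order, and one strictly so.

A *rule* is a measurable map $g\colon[0,1]^2\to\Delta(\Omega)$, defined up to null sets. It describes the structure in which $(s_1,s_2)$ is uniform on the square and $\omega$ is drawn from $g(s_1,s_2)$. The induced beliefs are the *projections*
$$q_1(s_1)=\int_0^1 g(s_1,s_2)\,ds_2,\qquad q_2(s_2)=\int_0^1 g(s_1,s_2)\,ds_1 .$$
A *partition* is a rule whose values are the vertices $e_0,e_1,e_2$ of $\Delta(\Omega)$. A pair of *belief maps* $q_1,q_2\colon[0,1]\to\Delta(\Omega)$ is *feasible* if it is the pair of projections of some rule.

We use two facts from HST, found in their Claim 1 and Appendix A.3.

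- **(F1)** A pair $(q_1,q_2)$ is feasible if and only if some private private structure induces beliefs distributed as $q_1(s)$ and $q_2(s)$, for $s$ uniform on $[0,1]$.
- **(F2)** A partition is Blackwell-Pareto optimal if and only if no other rule has the same projections.

**Definition 1.** A function on $[0,1]$ is *piecewise linear* if it has finitely many rational breakpoints and is affine with rational coefficients between them. Jumps are allowed. A partition is *polygonal* if the region of each state is a finite union of polygons with rational vertices.

We write $\mathbb N=\{0,1,\dots\}$ and use the standard terms of computability theory (Soare, 1987). A set is *computably enumerable* (c.e.) if a program lists its elements. A property is $\Pi^0_1$ if its negation is c.e. It is $\Pi^0_2$ if it has the form "for every $a$ there is $b$ such that a decidable relation holds." A property is *complete* for its class if every property in the class reduces to it computably. Non-halting is $\Pi^0_1$-complete. Whether a given program lists an infinite set is $\Pi^0_2$-complete.

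Convex duality gives a general answer to both of our questions. A *score* is a function $H(s_1,s_2)=h_1(s_1)+h_2(s_2)$, where $h_1,h_2\colon[0,1]\to\mathbb Q^3$ are step functions with rational breakpoints.

**Proposition 1.** *A pair $(q_1,q_2)$ is feasible if and only if every score satisfies*
$$\int h_1\cdot q_1+\int h_2\cdot q_2\le\iint\max_k H_k. \tag{1}$$
*A partition $f$ is Blackwell-Pareto optimal if and only if*
$$\inf_H\iint\Big[\max_k\,(H_k+1-f_k)-H\cdot f\Big]=0. \tag{2}$$

The first statement is the familiar support-function description (Cai, Daskalakis and Weinberg, 2012; Goeree and Kushnir, 2023). The second is in the spirit of Kellerer (1993).

For piecewise linear or polygonal inputs, the integrals are rational numbers that can be computed. Hence feasibility is $\Pi^0_1$ and optimality is $\Pi^0_2$. With two states, HST reduce both conditions to comparing two explicit functions. We show that with three states these upper bounds are exact.

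## 3 Feasibility and Convex Sets

An *affine family* consists of belief maps
$$q_i^\lambda=q_{i0}+\lambda_1q_{i1}+\dots+\lambda_dq_{id},\qquad i=1,2,\quad\lambda\in[0,1]^d,$$
where the functions $q_{ik}\colon[0,1]\to\mathbb R^3$ are piecewise linear. Its *slice* is the set of $\lambda$ for which $(q_1^\lambda,q_2^\lambda)$ is feasible.

**Theorem 1.** *A set $K\subseteq[0,1]^d$ is the slice of an affine family if and only if it is the set of points of the cube satisfying a c.e. list of weak linear inequalities with integer coefficients. The family can be computed from a program that lists the inequalities, and $q_1^\lambda$ can be taken independent of $\lambda$.*

Consider the program that lists the inequality $-1\ge0$ if a given machine halts, and lists nothing otherwise. Evaluating the resulting family at $\lambda=0$ gives the following.

**Corollary 1.** *Feasibility of a pair of piecewise linear belief maps is $\Pi^0_1$-complete.*

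For piecewise linear beliefs, majorization conditions and Border's inequalities are piecewise polynomial inequalities in finitely many real cutoffs. Any such criterion is decidable by Tarski's theorem. So no criterion of this form describes feasibility with three states, even if the number of cutoffs may depend computably on the input.

One might still hope for a recipe that builds the signals whenever they exist. Call a rule *computable* if an algorithm approximates its integral over any given rational rectangle to any given precision.

**Theorem 2.** *There is a feasible pair of piecewise linear belief maps that is not the pair of projections of any computable rule.*

## 4 Blackwell-Pareto Optimality and Polygonal Partitions

A polygonal partition is feasible by construction. The remaining question is whether its signals can be improved.

**Theorem 3.** *From a program listing a set $E\subseteq\mathbb N$, one can compute a polygonal partition that is Blackwell-Pareto optimal if and only if $E$ is infinite. Hence Blackwell-Pareto optimality of polygonal partitions is $\Pi^0_2$-complete.*

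Neither a $\Pi^0_2$-complete property nor its negation is c.e. This excludes two natural kinds of characterization. The optimal polygonal partitions cannot be described as those admitting a finite, checkable certificate, such as supporting scores from an explicit class. Nor can they be described as those avoiding an effective list of finite, checkable configurations.

Corollary 1 and Theorem 3 extend to any larger numbers of states and signals. Give each additional state a horizontal strip of its own, and let the additional signals be uninformative.

## 5 Polygonal Partitions and Tree Programs

All three theorems follow from one construction, which embeds infinite linear programs in finite pictures. Consider finite words $w$ in the letters $1,\dots,N$. We write $|w|$ for the length of $w$, and $aw$ for $w$ with the letter $a$ placed in front. For vectors, $|\cdot|$ is the maximum norm.

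**Definition 2.** A *tree program* is a tuple of integer matrices $(A,B_0,\dots,B_N)$. A *solution* with *seed* $\xi=(\xi_0,\dots,\xi_d)\ge0$ assigns a vector $v(w)\ge0$ to each word so that
$$Av(\varnothing)\ge B_0\xi,\qquad Av(aw)\ge B_av(w)\quad\text{for all }a,w.$$
We consider only programs supplied with an integer $\Lambda\ge1$ such that every solution satisfies $|v(w)|\le\Lambda^{|w|+1}|\xi|$.

**Proposition 2.** *From a tree program one can compute the following.*

*(a) An affine family, with $q_1$ independent of $\lambda$, whose slice is the set of $\lambda\in[0,1]^d$ for which the seed $(1,\lambda)$ has a solution. If a computable rule has projections $(q_1,q_2^\lambda)$, this seed has a computable solution.*

*(b) A polygonal partition that is Blackwell-Pareto optimal if and only if no seed with $\xi_0>0$ has a solution.*

Here is the idea. We cut the square into a grid. A tight instance of (1) freezes all blocks except some chosen ones, each of which a line segment divides into two colors. Every column has three chosen blocks, one for each pair of colors.

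If beliefs in a column are to stay fixed, the exchanges $0\to1$, $1\to2$ and $2\to0$ must have equal size. A column can therefore take a unit from one row and deliver a unit to *each* of two others. This duplication is where the third state is used, and it gives arbitrary integer coefficients. A segment of slope $1/(N+1)$ connects position $t$ to position $(a+t)/(N+1)$, which prefixes the digit $a$. This gives the tree.

The difficulty is that the resulting linear inequalities are only necessary. Displacing a boundary has a cost that is quadratic in the displacement. The inequalities thus need slack, and slack would spoil exact arithmetic. We resolve this by storing each number as the height of a bump whose derivative is the displacement. The cost vanishes at the top of the bump, so slack can be supplied everywhere else.

## 6 Application to Privacy-Preserving Recommendations

Let $s_1$ be a protected attribute. A *privacy-preserving recommendation* is a signal independent of $s_1$. It is *optimal* if no other such signal is strictly more informative. HST show that $s_2$ is optimal exactly when $(\omega,s_1,s_2)$ is Blackwell-Pareto optimal. By Theorem 3, checking this for a polygonal structure is $\Pi^0_2$-complete.

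The difficulty persists when the attribute is fixed and the candidates are ranked by informativeness.

**Corollary 2.** *With three states, there are an attribute with piecewise linear beliefs $q_1$ and an affine family $q_2^\lambda$, $\lambda\in[0,1]$, with the following properties. The beliefs $q_2^\lambda$ increase with $\lambda$ in the Blackwell order. A privacy-preserving recommendation induces them if and only if $\lambda\le\lambda^*$, where $\lambda^*$ is an uncomputable number.*

## 7 Application to Reduced-Form Auctions

A rule is also a social choice rule for two agents with independent uniform types and three alternatives. Its projections are its reduced forms, so Theorems 1 and 2 apply to that setting as stated.

They also apply to private goods. Suppose a seller has two identical units and two such bidders. Let $Q_i(s_i)\in\Delta(\{0,1,2\})$ be the interim distribution of the number of units that bidder $i$ receives. This is the relevant reduced form when values are not linear in quantity.

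**Corollary 3.** *It is undecidable whether piecewise linear $(Q_1,Q_2)$ are the reduced forms of some allocation of at most two units.*

Indeed, take a piecewise linear pair $(q_1,q_2)$. We may assume that $\int q_1=\int q_2$, since this is necessary for feasibility and can be checked. Let $Q_1$ give $k$ units the probability that $q_1$ gives to state $k$. Let $Q_2$ give $2-k$ units the probability that $q_2$ gives to state $k$. The expected number of units allocated is two, so both units are allocated almost surely. An implementation is therefore the same thing as a rule with projections $(q_1,q_2)$.

# Appendix

## A Omitted Proofs

### A.1 Proof of Proposition 1

The rules form a convex, weakly compact subset of $L^2$, and taking projections is linear and continuous. So the feasible pairs form a closed convex set. Its support function is the right side of (1). Rational step functions are dense in $L^2$, which proves the first statement.

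The integral in (2) is the maximum over rules $g$ of
$$\iint H\cdot(g-f)+\iint(1-f\cdot g).$$
By continuity we may take the infimum over all $h_1,h_2\in L^2$. Sion's minimax theorem then exchanges the infimum and the maximum. The infimum is $-\infty$ unless $g$ has the same projections as $f$. So the left side of (2) is the maximum of $\iint(1-f\cdot g)$ over such $g$. This is zero exactly when $f$ is the only such rule, and (F2) completes the proof. ∎

### A.2 A Preliminary Lemma

Let $\mathcal S$ be the space of $C^1$ functions on $\mathbb R$ that vanish outside $(0,1)$ and have a Lipschitz derivative. Let $\|x\|$ be the Lipschitz constant of $x'$. Minimizing the quadratic Taylor bound shows that every nonnegative $\rho\in\mathcal S$ satisfies
$$(\rho')^2\le2\|\rho\|\,\rho. \tag{3}$$

We use the classical two-color theorem (Lorentz, 1949; Strassen, 1965; see Gutmann et al., 1991). Measurable functions $p_1,p_2\colon[0,1]\to[0,1]$ with equal integrals are the projections of a measurable $G\colon[0,1]^2\to[0,1]$ if and only if
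$$\int_Ep_1\le\int_Fp_2+|E|\,(1-|F|)\quad\text{for all measurable }E,F\subseteq[0,1].$$

**Lemma 1.** *Let $U,V\in\mathcal S$ satisfy $\|U\|,\|V\|\le\frac12$ and $U-V\ge(U')^2$. Then there is a measurable $G\colon[0,1]^2\to[0,1]$ such that $\gamma(t,y)=G(t,y)-\mathbf 1_{y<t}$ satisfies*
$$\int_0^1\gamma\,dy=U'(t),\qquad\int_0^1\gamma\,dt=V'(y).$$

*Proof.* The function $p_1(t)=t+U'(t)$ increases from 0 to 1, and $p_2(y)=1-y+V'(y)$ decreases from 1 to 0. Both have integral $\frac12$. By monotonicity, it suffices to check the condition for $E=[t,1]$ and $F=[y,1]$. There it reads $V(y)-U(t)\le\frac12(t-y)^2$. This holds because
$$U(t)\ge U(y)+U'(y)(t-y)-\tfrac14(t-y)^2\ge U(y)-U'(y)^2-\tfrac12(t-y)^2. \qquad ∎$$

### A.3 Representing Linear Inequalities by Polygons

We describe systems of inequalities between functions in the language of production.

A *placement* is an increasing affine map $\phi$ with rational coefficients and $\phi([0,1])\subseteq[0,1]$. For a function $x$ on $\mathbb R$, put $T_\phi x=x\circ\phi^{-1}$.

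An *economy* has finitely many *goods* and *activities*. Each activity has a nonempty finite list of inputs and a nonempty finite list of outputs. An entry of a list is a pair $(J,\phi)$ of a good and a placement. Entries may repeat and may occur on both lists. Every good must occur in some entry whose placement is the identity.

A *plan* $x$ gives each activity $i$ a continuous function $x_i\ge0$ that vanishes outside $(0,1)$. Let $\mathrm{Out}_J(x)$ be the sum of $T_\phi x_i$ over all activities $i$ and all their outputs $(J,\phi)$. Define $\mathrm{In}_J(x)$ in the same way. A *demand* $D$ gives each good a function $D_J\in\mathcal S$, of any sign.

A plan *meets* $D$ if every good $J$ satisfies two conditions:

- $\mathrm{Out}_J(x)-\mathrm{In}_J(x)\ge D_J$.
- If equality holds everywhere, then $x_i\equiv0$ for every activity $i$ that has $J$ as an input.

A plan is *$C$-robust* for $D$ if there are *margins* $\rho_i\ge0$ such that all $x_i,\rho_i,D_J$ lie in $\mathcal S$ with norm at most $C$, and
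$$x_i\ge\rho_i,\qquad(x_i')^2\le C\rho_i,\qquad\mathrm{Out}_J(x-\rho)-\mathrm{In}_J(x+\rho)\ge D_J. \tag{4}$$

**Lemma 2.** *From an economy one can compute a polygonal partition $f$, with projections $(q_1,q_2)$, and a linear map $D\mapsto\partial D$ given by (5) below. The function $q_2+\partial D$ is a belief map whenever all $\|D_J\|\le1$. Moreover:*

*(a) Every rule $g$ with projections $(q_1,q_2+\partial D)$ determines a plan that meets $D$. If $g$ is computable, so are the values of the plan at rational points. If $D=0$ and the plan is zero, then $g=f$.*

*(b) From an integer $C\ge1$ one can compute a rational $\eta\in(0,1/C]$ with the following property. If some plan is $C$-robust for $D$, then some rule has projections $(q_1,q_2+\eta\,\partial D)$. If the plan is nonzero, this rule differs from $f$.*

*Proof.* **Step 1: a network of rows and columns.** Each row $J$ will have a *direction* $j\in\{0,1,2\}$ and a sign $\kappa_J=\pm1$. Each column $c$ will have a sign $o_c=\pm1$ and be linked to exactly one row of each direction. Each link carries a placement, which is the identity unless stated otherwise. We say that $c$ *feeds* a linked row $J$ if $\kappa_Jo_c=1$, and *drains* it otherwise.

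Apart from the private rows defined below, rows of direction 0 have sign $+1$ and the others have sign $-1$. There are three kinds of columns.

- A *merge* has three new rows and $o_c=1$. It drains two of them and feeds one.
- A *split* has three new rows and $o_c=-1$. It drains one of them and feeds two.
- An *arc* goes from a row $J$ to a row $J'$ of the opposite sign. It has $o_c=\kappa_{J'}$, so it drains $J$ and feeds $J'$. Its third row is a new *private* row, which has the remaining direction, sign $o_c$, and no other link.

Make each good a row of direction 0. For each activity, draw a directed tree as follows. The inputs are leaves, and merges combine them two at a time. A single edge, the *trunk*, then leads to splits, which branch until there is one leaf for each output. A list with one entry needs no merge or split.

Identify each end of each edge with a row. A leaf $(J,\phi)$ is identified with the good $J$. At a merge or split, the incoming edges end at the rows it drains and the outgoing edges start at the rows it feeds, one edge per row.

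Replace each edge by a directed path of arcs through two or three new *intermediate* rows of direction 0 or 1. Choose their number and directions so that the signs alternate. At a leaf $(J,\phi)$, the link between $J$ and the adjacent arc carries the placement $\phi$.

Every row that is neither a good nor private is now fed by one column and drained by one column.

**Step 2: the partition.** We choose distinct integers $\pi_J$, one for each row, that sum to zero over the three rows of every column.

To do so, treat as free variables the values at the goods, at the intermediate rows, and at the rows of directions 1 and 2 of merges and splits. The sum conditions make all other values linear forms in these variables. The form of a private row contains one or two intermediate variables with coefficient $-1$, and this set of variables identifies its arc. The form of the direction-0 row of a merge or split is minus the sum of its two own variables. So all the forms are distinct, and a search finds an integer point at which their values are distinct.

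Form a grid with one unit block for each column and row. Each block has local coordinates $(t,y)\in[0,1]^2$. Let $J$ have direction $j$, and color block $(c,J)$ as follows.

- If $c$ and $J$ are linked with placement $\phi$, use state $j+\kappa_J$ where $y<\phi(t)$ and state $j-\kappa_J$ elsewhere.
- Otherwise, let $J'$ be the row of direction $j$ linked to $c$. Use state $j+1$ if $\pi_{J'}>\pi_J$, and state $j-1$ if $\pi_{J'}<\pi_J$.

Rescaling the grid to the unit square gives $f$.

Put $\varepsilon_j=e_{j+1}-e_{j-1}$. Up to scale, the only linear relation among these vectors is $\varepsilon_0+\varepsilon_1+\varepsilon_2=0$. Let $n_c$ be the number of columns, and set $D_J=0$ for rows that are not goods. On a row $J$ of direction $j$, define
$$\partial D=\kappa_J\,D_J'(y)\,\varepsilon_j/n_c. \tag{5}$$
Every row has a link with the identity placement. That block contributes $(1-y)/n_c$ to the probability of $j+\kappa_J$ and $y/n_c$ to the probability of $j-\kappa_J$. If $\|D_J\|\le1$, then $|D_J'(y)|\le\min(y,1-y)$. So $q_2+\partial D$ is a belief map.

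**Step 3: proof of (a).** For each column choose $\alpha_c\in\mathbb R^3$ such that $\alpha_c\cdot\varepsilon_j=\pi_{J'}$ for each $j$, where $J'$ is its row of direction $j$. This is possible because the three values sum to zero. For each row $J$ of direction $j$, choose $\alpha_J$ with $\alpha_J\cdot\varepsilon_j=-\pi_J$ and with a very negative $j$th coordinate.

In a linked block, the largest coordinates of $\alpha_c+\alpha_J$ are $j+1$ and $j-1$. In an unlinked block, the unique largest coordinate is the state used by $f$. So $f$ maximizes $(\alpha_c+\alpha_J)\cdot g$ at every point.

The integral of this quantity depends only on the totals of $g$ in each row and column. Since $\int_0^1D_J'=0$, these totals are the same for $g$ and $f$. Hence $g$ also puts all its mass on the largest coordinates. Thus $g=f$ on unlinked blocks. On the block of a link $\ell=(c,J,\phi)$,
$$g-f=\kappa_J\gamma_\ell\,\varepsilon_j,$$
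where $\gamma_\ell\le0$ for $y<\phi(t)$ and $\gamma_\ell\ge0$ for $y>\phi(t)$.

Let $U_\ell(t)$ be the integral of $\gamma_\ell$ over $[0,t]\times[0,1]$, and $W_\ell(y)$ its integral over $[0,1]\times[0,y]$. The first projection is unchanged. By the relation among the $\varepsilon_j$, the function $\kappa_JU_\ell$ is therefore the same for the three links of a column. Define the *level* $z_c$ of the column by $U_\ell=\kappa_Jo_cz_c$. The second projection gives $\sum_{\ell\ni J}W_\ell=D_J$.

Note that $U_\ell(1)=W_\ell(1)$ and $D_J(1)=0$. The private rows then give $z_c(1)=0$ for every arc. Each row of a merge or split is linked to just one other column, an arc, so $z_c(1)=0$ for these columns too. Extend all levels by zero outside $[0,1]$.

For $y\in[0,1]$ we now have
$$T_\phi U_\ell(y)-W_\ell(y)=\iint_{\phi(t)<y<y'}\gamma_\ell(t,y')-\iint_{y'<y<\phi(t)}\gamma_\ell(t,y')=:\sigma_\ell(y).$$
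By the signs of $\gamma_\ell$, this is the integral of $|\gamma_\ell|$ over the two regions. So $\sigma_\ell\ge0$. As $y$ ranges over the rationals, the regions cover the block apart from the dividing segment. So $\sigma_\ell\equiv0$ forces $\gamma_\ell=0$. Summing over the links of a row gives
$$\sum_{c\text{ feeds }J}T_\phi z_c-\sum_{c\text{ drains }J}T_\phi z_c-D_J=\sum_{\ell\ni J}\sigma_\ell\ge0. \tag{6}$$

For private rows, (6) says that arcs have nonnegative levels. For the other rows that are not goods, it says that levels weakly decrease along each tree.

Let $x_i$ be the level of a fixed arc on the trunk of activity $i$. The arcs at its inputs have level at least $x_i$, and the arcs at its outputs have level at most $x_i$. So (6) gives, for every good,
$$\mathrm{Out}_J(x)-\mathrm{In}_J(x)-D_J\ge\sum_{\ell\ni J}\sigma_\ell\ge0.$$
If the left side vanishes identically, then $\gamma_\ell=0$ for every link of $J$. Every arc draining $J$ then has level zero, and so does its activity. Hence $x$ meets $D$.

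At a rational point, $x_i$ is a known rational multiple of the integral of a coordinate of $g-f$ over a rational rectangle. This gives the claim about computability.

Finally, suppose $D=0$ and $x=0$. Then all arcs at inputs have level zero. Every column lies on a path from such an arc to an arc at an output, so all levels are zero. By (6), every $\gamma_\ell$ vanishes, and $g=f$.

**Step 4: proof of (b).** Choose rationals $\delta>0$ and $\theta_c\in[-1+\delta,1-\delta]$ such that $\theta_c$ drops by at least $2\delta$ from each column to the next along every tree. These numbers depend only on the economy.

For a column $c$ of activity $i$ and a link $\ell=(c,J,\phi)$, put
$$z_c=x_i+\theta_c\rho_i,\qquad U_\ell=\kappa_Jo_cz_c,\qquad\rho_\ell=\rho_i.$$
For each row, put
$$R_J=\sum_{\ell\ni J}T_\phi(U_\ell-\delta\rho_\ell)-D_J.$$
Then $R_J\ge0$. For private rows this follows from $x_i\ge\rho_i$, and for goods from the last inequality in (4). For the other rows it follows from the drop in $\theta_c$.

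Let $V_\ell=U_\ell-\delta\rho_\ell$, except that on one identity link of each row we also subtract $R_J$. By (3) and (4),
$$\sum_{\ell\ni J}T_\phi V_\ell=D_J,\qquad U_\ell-V_\ell\ge\delta\rho_\ell,\qquad(U_\ell')^2\le6C\rho_\ell.$$
The norms of $U_\ell$ and $V_\ell$ are at most $C$ times a constant computable from the economy.

Let $\tau$ be the slope of the placement of $\ell$. Choose $\eta\le1/C$ so that, for every link, $\eta\le\delta\tau/(6C)$ and both $\eta U_\ell/\tau$ and $\eta V_\ell/\tau$ have norm at most $\frac12$. Lemma 1 applies to this pair and gives a function $\gamma$. Put $\gamma_\ell(t,y)=\gamma(t,\phi^{-1}(y))$ for $y\in\phi([0,1])$, and $\gamma_\ell=0$ elsewhere. Then
$$\int_0^1\gamma_\ell\,dy=\eta U_\ell'(t),\qquad\int_0^1\gamma_\ell\,dt=\eta\,(T_\phi V_\ell)'(y).$$

Adding $\kappa_J\gamma_\ell\varepsilon_j$ to $f$ on each linked block produces a rule. Its first projection changes by a multiple of $z_c'\,(\varepsilon_0+\varepsilon_1+\varepsilon_2)=0$. Its second projection changes by $\eta\,\partial D$. Since $z_c\ge\delta x_i$, a nonzero plan gives a rule different from $f$. ∎

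### A.4 Proof of Proposition 2

**Locations.** For $a=0,\dots,N$, let $\phi_a(t)=(a+t)/(N+1)$ and write $T_a=T_{\phi_a}$. Define $\Phi_\varnothing=\phi_0$ and $\Phi_{aw}=\phi_a\circ\Phi_w$. The intervals $I_w=\Phi_w((0,1))$ are disjoint and have lengths $\tau_w=(N+1)^{-|w|-1}$. These lengths sum to 1, so the union of the intervals is dense in $[0,1]$. Let $t_w$ be the midpoint of $I_w$.

Replacing $A$ by $LA$ divides each $v(w)$ by $L^{|w|+1}$ and does not change which seeds have solutions. Taking $L=\Lambda(N+1)^2$, we may assume that
$$|v(w)|\le\tau_w^2\,|\xi|. \tag{7}$$

**Bumps.** Let $T_-$, $T_+$ and $T_*$ correspond to the placements onto $[0,\frac12]$, $[\frac12,1]$ and $[\frac14,\frac34]$. Define $b\in\mathcal S$ by
$$b(t)=\begin{cases}8t^2,&0\le t\le\frac14,\\ 1-8(t-\frac12)^2,&\frac14\le t\le\frac34,\\ 8(1-t)^2,&\frac34\le t\le1,\end{cases}$$
and put $\beta=T_-b+T_+b$. Let $\zeta(t)$ be the distance from $t$ to $\{0,\frac12,1\}$. Direct calculation gives, on $[0,1]$,
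$$|b'|=16\zeta,\qquad16\zeta^2\le\beta\le32\zeta^2,\qquad T_*\beta\le128\zeta^2,\qquad b-T_*b\ge8\zeta^2. \tag{8}$$

**The economies.** Let $X$ be a vector of functions of the same length as $v(w)$. Let $r$ be one more function, and let $\Xi=(\Xi_0,\dots,\Xi_d)$. Consider the inequalities
$$\begin{aligned}
B_0T_0\Xi+\textstyle\sum_{a\ge1}B_aT_aX&\le AX+r\mathbf 1,&&\text{(E1)}\\
r&\le T_0(T_-+T_+)\Xi_0+\textstyle\sum_{a\ge1}T_ar,&&\text{(E2)}\\
X_i&\le X_i+r\quad\text{for each }i,&&\text{(E3)}\\
T_*\Xi_0&\le\Xi_0,&&\text{(E4)}\\
\Xi_k&\le\Xi_k+\Xi_0\quad\text{for each }k.&&\text{(E5)}
\end{aligned}$$
Each scalar inequality is a good. After moving terms with negative coefficients across, the terms on the left are inputs and those on the right are outputs. Coefficients count as multiplicities. We do not cancel in (E3) and (E5), which act through the second condition for meeting a demand.

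For part (a), the activities are $X$ and $r$, and the goods are (E1)–(E3). We fix $\Xi=\xi b$ with $\xi=(1,\lambda)$. The terms containing $\Xi$ form a demand $D^\lambda$, which is piecewise quadratic and affine in $\lambda$.

For part (b), the activities are $X$, $r$ and $\Xi$. The goods are (E1)–(E5), and the demand is zero.

In both cases every activity has an input and an output, and every good occurs with the identity placement.

**From plans to solutions.** Suppose (E1) and (E2) hold. Since $\Xi_0$ vanishes at 0 and 1, the function $(T_-+T_+)\Xi_0$ vanishes at $\frac12$. So (E2) gives $r(t_\varnothing)=0$ and $r(t_{aw})\le r(t_w)$. Hence $r$ vanishes at every $t_w$. Evaluating (E1) at these points shows that
$$v(w)=X(t_w)\ \text{ is a solution with seed }\ \Xi(\tfrac12). \tag{9}$$

**From solutions to robust plans.** Let $v$ be a solution with a seed $\xi$ such that $\xi_0=1$. Define
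$$X^\circ=\sum_wv(w)\,T_{\Phi_w}b,\qquad\rho=\sum_w\tau_w^2\,T_{\Phi_w}\beta.$$
The summands live on the disjoint intervals $I_w$. By (7) and (8), these functions lie in $\mathcal S$ and satisfy
$$\|X_i^\circ\|\le16|\xi|,\qquad\|\rho\|\le64,\qquad(X_i^{\circ\prime})^2\le16|\xi|^2\rho. \tag{10}$$
We also have
$$T_0\beta+\sum_{a\ge1}T_a\rho=(N+1)^2\rho. \tag{11}$$

Consider the point $(X,r,\Xi)=(X^\circ,\rho,\xi b)$. There each of (E1)–(E3) holds with slack at least $\rho$. For (E1) this is because $v$ is a solution, and for (E2) it follows from (11). By (8), the inequalities (E4) and (E5) hold with slack at least $8\zeta^2$.

For a small rational $\delta>0$, take the plan
$$X_i=X_i^\circ+\delta\rho,\qquad r=\rho,$$
with margins $\delta\rho$. In part (b), also take $\Xi_k=\xi_kb+\delta\beta$, with margins $\delta\beta$.

We check the last inequality of (4). Compared with the point above, each term of (E1)–(E3) changes by at most $2\delta$ times one of $\rho$, $T_a\rho$ and $T_0\beta$. The terms in $\Xi_0$ in (E2) are outputs and do not change. By (11), each change is at most $2\delta(N+1)^2\rho$. By (8), each term of (E4) and (E5) changes by at most $256\,\delta\zeta^2$. So the inequality holds for a $\delta$ that can be computed from the program.

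The remaining requirements follow from (3), (8) and (10). The plan is therefore $C$-robust, for an integer $C$ computable from the program and a bound on $|\xi|$.

**Part (a).** Here $|\xi|=1$. Choose one $C$ that works for all solutions and also bounds every $\|D_J^\lambda\|$. Take $\eta$ from Lemma 2(b), and put $q_2^\lambda=q_2+\eta\,\partial D^\lambda$. Together with $q_1$, this is an affine family.

If the seed $(1,\lambda)$ has a solution, then $(q_1,q_2^\lambda)$ is feasible by Lemma 2(b). Conversely, a rule with these projections gives a plan that meets $\eta D^\lambda$. Dividing by $\eta$ and applying (9) gives a solution with seed $(1,\lambda)$. It is computable if the rule is.

**Part (b).** Let $f$ be the partition from Lemma 2. Suppose some seed with $\xi_0>0$ has a solution. Scale it so that $\xi_0=1$. We obtain a nonzero robust plan, and hence a rule other than $f$ with the same projections. By (F2), $f$ is not optimal.

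Suppose instead that no such seed has a solution, and take any plan that meets the zero demand. By (9), $\Xi_0(\frac12)=0$. By (E4), $\Xi_0(t)\le\Xi_0(\frac14+\frac t2)$. Iterating and using continuity gives $\Xi_0\le\Xi_0(\frac12)$, so $\Xi_0\equiv0$.

Then (E2) and induction on $|w|$ give $r=0$ on every $I_w$. By density, $r\equiv0$. Now (E3) and (E5) hold with equality everywhere, which forces $X\equiv0$ and $\Xi\equiv0$. So every such plan is zero. By Lemma 2(a) and (F2), $f$ is optimal. ∎

### A.5 Proof of Theorem 1

Each inequality (1) is a rational linear inequality in $\lambda$, and the scores can be listed. So every slice has the stated form.

For the converse we use the Davis–Putnam–Robinson–Matiyasevich theorem (Matiyasevich, 1993). From a program listing a set $E\subseteq\mathbb N^k$, one can compute an integer polynomial $P$ such that $u\in E$ if and only if $P(u,n')=0$ for some tuple $n'$ of natural numbers. We say that $P$ *represents* $E$.

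Polynomials are evaluated by matrix products, as is standard in automata theory (Salomaa and Soittola, 1978). Let $Q_0,\dots,Q_d$ be integer polynomials in $n\in\mathbb N^N$. Let $\mathbf m(n)$ list all monomials up to their largest degree, starting with 1, and write $Q_k=c_k\cdot\mathbf m$. By the binomial theorem, increasing $n_a$ by one multiplies $\mathbf m(n)$ by a nonnegative integer matrix $M_a$. The constraints
$$v^k(\varnothing)=\xi_k\,\mathbf m(0),\qquad v^k(aw)=M_av^k(w),\qquad\sum_kc_k\cdot v^k(w)\ge0 \tag{12}$$
form a tree program, with each equality written as two inequalities. For $\Lambda$ we may take the largest row sum of the $M_a$.

The equalities force $v^k(w)=\xi_k\mathbf m(n(w))$, where $n(w)$ counts the occurrences of each letter in $w$. So the seed $\xi$ has a solution if and only if
$$\sum_k\xi_kQ_k(n)\ge0\quad\text{for all }n\in\mathbb N^N. \tag{13}$$

Put $\lambda_0=1$. Write the listed inequalities as $\sum_{k=0}^d(u_k-u_k')\lambda_k\ge0$, where $(u,u')$ ranges over a c.e. set $E\subseteq\mathbb N^{2d+2}$. Let $P$ represent $E$. Choose the $Q_k$ so that, for $\xi=(1,\lambda)$, condition (13) reads
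$$\sum_k(u_k-u_k')\lambda_k+P(u,u',n')^2\sum_ku_k'\ge0\quad\text{for all }u,u',n'.$$
When $P\ne0$, this holds for every $\lambda$ in the cube. The cases with $P=0$ are exactly the listed inequalities. Proposition 2(a) gives the required family. ∎

### A.6 Proof of Theorem 2

There are disjoint c.e. sets $E_0,E_1\subseteq\mathbb N$ such that no decidable set contains $E_1$ and avoids $E_0$ (Soare, 1987). Represent them by polynomials $P_0,P_1$ in common variables $n=(u,n')$, with the letter 1 counting $u$.

Take $d=0$, and let $v^0(w)=\xi_0\mathbf m(n(w))$ be generated as in (12), with monomials of sufficiently high degree. Add a scalar coordinate $v^*\ge0$ subject to
$$v^*(\varnothing)\le\xi_0,\qquad v^*(1w)\le\xi_0,\qquad v^*(aw)=v^*(w)\ \text{ for }a\ne1,$$
$$\xi_0\big(1-P_1(n(w))^2\big)\le v^*(w)\le\xi_0\,P_0(n(w))^2.$$
This is a tree program. The bounds are integer combinations of the coordinates of $v^0$, whose first coordinate is $\xi_0$. The first line uses two rows of $A$, namely $v^*$ and $-v^*$, with right sides that depend on the letter.

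The seed $\xi_0=1$ has a solution: let $v^*(w)$ be 1 if $n_1(w)\in E_1$ and 0 otherwise. So the pair given by Proposition 2(a) is feasible.

In any solution, $v^*(w1^u)=v^*(1^u)$ for every word $w$ without the letter 1. Such words realize every value of $n'$. Hence $v^*(1^u)=1$ for $u\in E_1$ and $v^*(1^u)=0$ for $u\in E_0$.

A computable rule would give a computable solution. Approximating $v^*(1^u)$ to within $\frac13$ and comparing the result with $\frac12$ would then separate $E_1$ from $E_0$, which is impossible. ∎

### A.7 Proof of Theorem 3

Let $P$ represent $E$. Apply (12) with $Q_0=u\,(P(u,n')^2-1)$ and $Q_1=1$. By (13), a seed has a solution if and only if $\xi_1\ge\xi_0u$ for all $u\in E$. Such a seed with $\xi_0>0$ exists exactly when $E$ is finite.

The partition from Proposition 2(b) is therefore optimal exactly when $E$ is infinite. This proves $\Pi^0_2$-hardness, and Proposition 1 gives membership in $\Pi^0_2$. ∎

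### A.8 Proof of Corollary 2

Let $\lambda^*=1-\sum4^{-k-1}$, where the sum is over the indices $k\ge0$ of halting machines. This number is uncomputable. It is the limit of a computable decreasing sequence of rationals, so the set $\{(u,u'):u>\lambda^*u'\}$ is c.e. Let $P$ represent it.

Use (12) with $Q_0=u+u'P^2$ and $Q_1=-u'$. Replace the equality for $v^1(\varnothing)$ by
$$\xi_1\mathbf m(0)\le v^1(\varnothing)\le\xi_0\mathbf m(0).$$
Since $\mathbf m(0)=(1,0,\dots,0)$, the seed $(1,\lambda)$ allows exactly the vectors $v^1(\varnothing)=\lambda'\mathbf m(0)$ with $\lambda'\in[\lambda,1]$. The remaining constraints hold if and only if $\lambda'\le\lambda^*$. So the family from Proposition 2(a) has slice $[0,\lambda^*]$.

Let the attribute be uniform on $[0,1]$, with beliefs $q_1$. By (F1), a privacy-preserving recommendation induces the beliefs $q_2^\lambda$ exactly when $\lambda\le\lambda^*$.

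It remains to compare the beliefs. The coordinate $\xi_1$ occurs in one row of $B_0$, with a positive coefficient. Raising $\lambda$ therefore adds a positive multiple of $T_0b$ to the demand for a single good $J$, and changes beliefs only on row $J$.

On that row, beliefs lie on an edge of the simplex. The probability of state $j+\kappa_J$ is nonincreasing in $y$ for every $\lambda$. Indeed, each block contributes a nonincreasing term, an identity link contributes slope $-1/n_c$, and $\|\eta D_J^\lambda\|\le1$.

By (5), the integral of this probability over $[0,y]$ weakly increases with $\lambda$, while its integral over $[0,1]$ is fixed. By the Hardy–Littlewood–Pólya criterion, raising $\lambda$ is a mean-preserving spread of the beliefs, and hence an increase in the Blackwell order. ∎
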